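# A Time-Energy Trichotomy for Neural Automata with Parallel Spike Input

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural network, finite automaton, energy complexity, time-energy tradeoff, syntactic monoid

## Abstract

The energy of a recurrent neural network is the largest number of its neurons that fire at the same time. We classify all regular languages by the way energy trades against time when the network reads $n$ input slots in parallel during each period of $\tau$ steps. Each slot carries one letter or is empty, and input spikes are not charged. For networks of polynomial size, exactly three behaviors occur. In the first, constant energy and a constant period suffice. In the second, the energy is at least $n^{1/(\tau+2)}$ up to logarithmic factors, and $O(n^{1/(\tau-c)})$ suffices for $\tau>c$, where $c$ depends only on the language. In the third, the energy is $\Omega(1+n/(\tau\log n))$, and this is attained for $\tau\ge 3\log n/\log\log n$. The least product of time and energy is therefore $\Theta(1)$, $\Theta(\log n)$, or $\Theta(n/\log n)$, and the syntactic monoid decides which. The lower bounds allow arbitrary real weights, rectified linear units, and discrete-time integrate-and-fire neurons. The main tool is a restriction theorem for sparsely firing families of threshold units, in which the number of units enters only through its logarithm.

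## 1 Introduction

Spikes are metabolically expensive, and the cortex can afford to have only a small fraction of its neurons active at once (Lennie, 2003). Uchizawa et al. (2006) turned this constraint into a complexity measure for threshold circuits by counting the gates that fire. Šíma (2014) carried the measure over to recurrent networks, where it counts the simultaneously active neurons, and asked how much energy a neural automaton can save by working more slowly.

His results suggest two very different rates of exchange. He implemented any automaton with $m$ states by $s=\Theta(\sqrt m)$ neurons with energy $O(e)$ and $\tau=O(s/e)$ steps per input bit, for $e$ between $\log s$ and $s$. Here, doubling the time halves the energy. His lower bound, proved for some automata and for $\tau\log\tau=o(\log s)$, has the form $e\ge s^{c/\tau}$. At that rate, doubling the time would reduce the energy to its square root. Both results concern worst-case automata of growing size, so neither tells us what a particular language costs.

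We answer this question language by language. A fixed automaton that reads one letter at a time has constant cost. We therefore let the network read a window of $n$ slots of a spike train per period, each slot being empty or carrying a letter. In this setting each of the two rates is the correct law for one class of regular languages, and all remaining regular languages have constant cost (theorem 1). For example, testing whether some $a$ precedes some $b$ has constant cost. Counting modulo two obeys the root law. Detecting two consecutive $a$'s obeys the reciprocal law.

The closest lower bounds concern feedforward circuits of size $s$, depth $d$, and total energy $e$. Uchizawa and Takimoto (2008) treated functions of high communication complexity, with a bound that is useful while $e^d$ is below the input length. Uchizawa and Abe (2023) bounded the logarithm of the communication rank by $ed(\log s+\log w+\log n)$, where $w$ bounds the integer weights. Our proof for the third class follows theirs and removes the dependence on $w$.

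Counting has small communication complexity and needs another method. For parity, Uchizawa (2020) obtained exponential size bounds at constant depth and sublogarithmic energy. Awasthi et al. (2024) bounded the average sensitivity of one sparsely active hidden layer. When all gates are charged, Siu et al. (1994) proved a bound close to $n^{1/(d-1)}$ for polynomial weights, and Impagliazzo et al. (1997) proved $\Omega(n^{1/(2(d-1))})$ for arbitrary weights. We obtain the exponent $1/(\tau+2)$ for arbitrary weights while charging only the active neurons. This exponent is optimal up to an additive constant in $\tau$.

Trichotomies of regular languages are known for other resources (Tesson & Thérien, 2005; Aaronson et al., 2019; Göller & Manuel, 2026). The boundary of our third class is the one that Tesson and Thérien found for linear deterministic communication complexity. The other boundary is different. Parity is among the easiest languages for communication and the subsequence test is harder, whereas energy ranks them in the opposite order.

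Section 2 fixes the model, and section 3 states the classification and outlines its proof. Section 4 decomposes input words, and section 5 turns the decomposition into networks. Section 6 proves the lower bounds, and section 7 lists open problems.

## 2 Neural Networks as Parallel Finite Automata

A *network* of *size* $s$ has $s$ binary units besides its input units. It starts in a fixed state, and its non-input units are updated in parallel by

$$y_j^{(t+1)}=\Big[\sum_i w(i,j)\,y_i^{(t)}-h(j)\ge 0\Big], \tag{1}$$

where $[\cdot]$ is the truth value and the sum includes the input units. Its *energy* $e$ is the maximum number of non-input units that are active at one instant, over all computations. As in Uchizawa et al. (2006), inputs are not charged. We write $\log$ for the binary logarithm and $\exp$ for the natural exponential function.

Let $\Sigma$ be a finite alphabet. There is an input unit $x_{i,a}$ for each *slot* $i=1,\dots,n$ and letter $a\in\Sigma$. A *block* is an assignment in which each slot has at most one active unit. It *spells* the word obtained by reading the slots in order and skipping the empty ones. The $k$th block of the input is clamped at times $(k-1)\tau,\dots,k\tau-1$. The network *recognizes* $L\subseteq\Sigma^*$ with *width* $n$ and *period* $\tau$ if, for every $k\ge1$, its output unit fires at time $k\tau$ exactly when the first $k$ blocks together spell a word of $L$. For $n=1$ this is the usual serial protocol with pauses allowed.

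Let $L$ be regular. Two words $u,u'$ are equivalent if $vuv'\in L\Leftrightarrow vu'v'\in L$ for every *context* $(v,v')$. The equivalence classes form the finite *syntactic monoid* $M$, and $\eta:\Sigma^*\to M$ maps each word to its class. Fix $\omega\ge1$ such that $g^\omega$ is idempotent for all $g\in M$. The language is *aperiodic* if no subsemigroup of $M$ is a nontrivial group.

A *shuffle* of two words is an interleaving that preserves the order of letters within each of them. For an idempotent $f\in M$, let

$$W_f=\{u\in\Sigma^*\mid f\,\eta(u)\,f=f\}. \tag{2}$$

We call $L$ *stable* if every $W_f$ is closed under shuffles. Informally, two inputs that are invisible separately remain invisible when interleaved.

Stability can be decided in polynomial time from the multiplication table of $M$ and the values $\eta(a)$. Indeed, the triples $(\eta(u),\eta(v),\eta(w))$ with $w$ a shuffle of $u$ and $v$ form the submonoid of $M^3$ generated by $(\eta(a),1,\eta(a))$ and $(1,\eta(a),\eta(a))$ for $a\in\Sigma$.

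## 3 The Three Time-Energy Tradeoffs

For a constant $\kappa$, let $E(n,\tau)$ be the least energy of a network of size at most $n^\kappa$ that recognizes $L$ with width $n$ and period at most $\tau$. If there is no such network, put $E(n,\tau)=\infty$.

**Theorem 1** *For every regular language $L$ there is an integer $c$ such that the following holds for every fixed $\kappa\ge c$ and all sufficiently large $n$. The implied constants depend only on $L$ and $\kappa$.*

1. *If $L$ is stable and aperiodic, then $E(n,\tau)\le2$ for $\tau\ge c$.*

2. *If $L$ is stable and not aperiodic, then $E=E(n,\tau)$ satisfies*
$$E\log^2(2E)=\Omega\Big((n/\log n)^{1/(\tau+2)}\Big)\ \text{ for }\tau\ge1,\qquad E=O\big(n^{1/(\tau-c)}\big)\ \text{ for }\tau>c .$$

3. *If $L$ is not stable, then*
$$E(n,\tau)=\Omega\Big(1+\frac{n}{\tau\log n}\Big)\ \text{ for }\tau\ge1,$$
*and this bound is attained up to a constant factor for $\tau\ge3\log n/\log\log n$.*

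**Proof:** We give the plan here and the details in sections 4 to 6.

For a stable language, the monoid element of a block is determined by a bounded number of searches for letters, followed by a bounded number of letter counts. A search takes one step and one spike. Counts are unnecessary in the aperiodic case. Otherwise each count is found by a $b$-ary search, with energy $b$ and about $\log_b n$ steps. An arbitrary regular language is handled by parallel scans, each of which reads about $\log n$ slots per spike.

For the second lower bound, we show that one step of energy $e$ can be made independent of the input while a fraction $\Omega(1/(e\log^2(2e)))$ of the input variables stays free. Repeating this $\tau$ times defeats modular counting. For the third, a failure of stability embeds a matrix of exponentially large factorization norm into the language, whereas a network can produce only norm $(sn)^{O(e\tau)}$.

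## 4 The Input Word Decomposition

Throughout this section $L$ is stable. The factorization of words by their alphabets is a classical method (Schützenberger, 1976; Thérien & Wilke, 1998; Tesson & Thérien, 2005). We derive the form we need directly from definition (2).

**Lemma 1** *Let $f=\eta(u)$ be idempotent, and let $B$ be the set of letters occurring in $u$. Then $\varphi(w)=f\eta(w)f$ is a homomorphism from $B^*$ onto a commutative group with identity $f$. In particular, $\varphi(w)$ depends only on the letter counts of $w$ modulo $\omega$, and $\varphi(w)=f$ if $L$ is aperiodic.*

**Proof:** The set $W_f$ contains $u$ and the empty word. Every word $a_1\cdots a_k\in B^*$ is a factor of a word in $W_f\cap B^*$. To see this, write $u=p_ia_iq_i$ for each $i$. Then $p_1\cdots p_k\,a_1\cdots a_k\,q_1\cdots q_k$ is an iterated shuffle of $k$ copies of $u$.

Apply this to $uwu$, where $w\in B^*$. We obtain $p,q\in B^*$ with $puwuq\in W_f$, that is,

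$$\varphi(p)\varphi(w)\varphi(q)=f. \tag{3}$$

The monoid $fMf$ is finite and has identity $f$, so all three factors are invertible in it. If $w=w_1w_2$, then $puw_1uw_2uq$ is a shuffle of $puwuq$ and $u$. Hence $\varphi(p)\varphi(w_1)\varphi(w_2)\varphi(q)=f$. Comparing this with equation (3) and cancelling gives $\varphi(w_1w_2)=\varphi(w_1)\varphi(w_2)$.

Thus the image of $\varphi$ is a finite group, in which every $\omega$th power equals $f$. For $a,b\in B$, the words $a^\omega$ and $b^\omega$ therefore belong to $W_f$. So does their shuffle $aba^{\omega-1}b^{\omega-1}$, which shows that $\varphi(a)$ and $\varphi(b)$ commute. $\square$

**Lemma 2** *Let each of $\alpha,\beta\in B^*$ be a concatenation of $|M|$ words that contain every letter of $B$. If $w,w'\in B^*$ have the same letter counts modulo $\omega$, then $\eta(\alpha w\beta)=\eta(\alpha w'\beta)$. If $L$ is aperiodic, this holds for all $w,w'\in B^*$.*

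**Proof:** Two of the $|M|+1$ prefixes determined by the factorization of $\alpha$ have the same value. Thus $\alpha=\alpha_1y\alpha_2$, where $y$ contains every letter of $B$ and $\eta(\alpha_1y)=\eta(\alpha_1)$. With $f=\eta(y^\omega)$ we get $\eta(\alpha)=\eta(\alpha_1)f\eta(\alpha_2)$. Symmetrically, $\eta(\beta)=\eta(\beta_2)f'\eta(\beta_1)$, where $\beta=\beta_2z\beta_1$, the word $z$ contains every letter of $B$, and $f'=\eta(z^\omega)$.

Let $\varphi$ and $\varphi'$ be the homomorphisms of lemma 1 for $y^\omega$ and $z^\omega$. Then $f'ff'=\varphi'(y)^\omega=f'$. Consequently, for $v\in B^*$,

$$f\eta(v)f'=f\eta(v)f'ff'=\varphi(vz^\omega)f'=\varphi(v)f'.$$

It follows that $\eta(\alpha w\beta)=\eta(\alpha_1)\,\varphi(\alpha_2w\beta_2)\,f'\eta(\beta_1)$, and lemma 1 applies. $\square$

We use two kinds of queries, each specified by a letter $a$ and an interval of slots. A *search* returns the first (or the last) slot of the interval that carries $a$, or reports that there is none. A *count* returns the number of these slots modulo $\omega$.

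**Lemma 3** *There is a constant $c_1\ge1$ such that the value in $M$ of any block is determined by $c_1$ adaptive searches followed by $c_1$ counts. The choice of counts depends only on the answers to the searches. If $L$ is aperiodic, no counts are needed.*

**Proof:** To evaluate an interval, first find the set $B$ of its letters by $|\Sigma|$ searches. If $B$ is empty, the value is $1$.

Otherwise, cut off the shortest prefix that contains every letter of $B$. This takes $|B|$ searches, and the prefix spells a word over a proper subset of $B$ followed by a known letter. Make $|M|$ such cuts from the left, and then $|M|$ symmetric cuts from the right. Each piece is evaluated recursively over its smaller alphabet.

If some cut is impossible, the remainder lacks a letter of $B$ and is also evaluated recursively. If all cuts succeed, lemma 2 lets us replace the remainder by any word over $B$ with the same letter counts modulo $\omega$. In the aperiodic case we replace it by the empty word.

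The recursion has depth at most $|\Sigma|$ and branching at most $2|M|+1$. No cut depends on a count, so all counts can be postponed to the end. Dummy queries make their numbers exactly $c_1$. $\square$

## 5 The Low-Energy Implementations

Fix a deterministic automaton for $L$. Our networks are cyclic sequences of *levels*, and activity advances by one level per step. Level zero holds the output unit and one *start unit* for each automaton state. Initially, only the start unit of the initial state is active. Each start unit triggers its own copy of a circuit that evaluates the current block in $M$.

A *guard* is a homogeneous linear form in the outputs of the preceding level that takes only the values $0$ and $1$ during computations. Given guards $\lambda_1,\dots,\lambda_k$ and an affine function $\ell$ of the input, a unit with excitation

$$\ell(x)+W\sum_{i=1}^k(\lambda_i-1),\qquad W>\max_x|\ell(x)|, \tag{4}$$

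fires exactly when all guards equal $1$ and $\ell(x)\ge0$. Any conjunction of input literals can serve as the test $\ell(x)\ge0$. Every unit below has at least one guard, so only one level is active at a time.

In each construction, exactly one unit of the last level fires, and it identifies both the old state and the value of the block. The guard of a start unit is the sum of the last-level units that lead to its state. The guard of the output unit is the sum of those that lead to accepting states. Level zero thus has at most two active units.

### 5.1 A Search Takes One Spike

A search has at most $n+1$ answers. They are mutually exclusive and exhaustive, and each is a conjunction of input literals. We introduce one unit for each node of the tree of searches from lemma 3, with the start unit as the root. The guard of a node is its parent, and its test is the corresponding answer.

This takes $c_1$ levels and $O((n+1)^{c_1})$ units, with one active unit per level. For a stable aperiodic language the leaf determines the value of the block. This proves part 1 of theorem 1.

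### 5.2 A Count Takes a Root of the Width

Now let $L$ be any stable language. Take $c\ge c_1+2$ and $\tau>c$. Put $b=\lceil(n+1)^{1/(\tau-c)}\rceil$, and let $d$ be the least integer with $b^d\ge n+1$. Then $2\le b\le n+1$, $d\le\tau-c$, and $b^d\le n(n+1)$.

Fix a leaf and one of its counts. Let $X\in\{0,\dots,n\}$ be the full number of occurrences, which is a linear function of the input. We compute $X_t=\lfloor X/b^{d-t}\rfloor$ for $t=1,\dots,d$, in the manner of known circuits for symmetric functions (Siu et al., 1994; Uchizawa, 2020).

The leaf itself is the guard for $X_0=0$. For $0\le v<b^{t-1}$ and $0\le k\le b$, let unit $g(t,v,k)$ have the guard for $X_{t-1}=v$ and the test $X\ge(vb+k)b^{d-t}$. For $k<b$, the difference

$$g(t,v,k)-g(t,v,k+1) \tag{5}$$

is then a guard for $X_t=vb+k$. One count uses $O(b^d)$ units, of which at most $b$ fire on any level.

The $c_1$ counts of a leaf run in parallel. Sums of the guards (5) for $t=d$ indicate their residues modulo $\omega$. One more level, with a unit for each leaf and each tuple of residues, identifies the value of the block. The period is $c_1+d+2\le\tau$, the size is $O(n^{c_1+2})$, and the energy is $O(b)=O(n^{1/(\tau-c)})$. This is the upper bound in part 2.

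### 5.3 Parallel Scans Handle Every Language

Let $L$ be any regular language. Split the slots into $N=\lceil n/k\rceil$ groups of at most $k=\lfloor\log n\rfloor$ slots. Put $T=\min(\lfloor\tau/2\rfloor,N)$. Arrange the groups into $r=\lceil N/T\rceil$ consecutive runs of $T$ groups each, padding with empty groups.

On level $t\le T$, each run has one unit for every pair consisting of an element $g\in M$ and a content of its $t$th group. The guard states that the first $t-1$ groups have value $g$. It is a sum of units of the preceding level, or the start unit when $t=1$, in which case only $g=1$ is used. The test checks the content of the group. Exactly one unit per run fires.

Each subsequent level multiplies up to $k$ consecutive values, using one unit for every tuple of values. After $\lceil\log n/\log k\rceil$ such levels, one value remains.

The size is polynomial because $(|\Sigma|+1)^k$ and $|M|^k$ are. The period $T+\lceil\log n/\log k\rceil+1$ is at most $\tau$ when $\tau\ge3\log n/\log\log n$ and $n$ is large. The energy is at most $\max(r,2)=O(1+n/(\tau\log n))$, which is the upper bound in part 3. We choose $c$ larger than the exponents of all three size bounds.

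## 6 The Lower Bounds

The lower bounds use only the first period, and they hold in a more general model. A *piecewise affine network* of size $s$ and period $\tau$ assigns to each block $x$ a *history* $(S_1,\dots,S_\tau)$ of active sets $S_t\subseteq\{1,\dots,s\}$, which determines acceptance. For each occurring prefix $(S_1,\dots,S_{t-1})$ there must be real affine functions $\ell_1,\dots,\ell_s$ such that

$$S_t=\{j\mid \ell_j(x)\ge0\} \tag{6}$$

for all blocks with that prefix. The energy $e$ is the maximum of $|S_t|$. We assume $e\ge1$, which is forced for large $n$ unless $L$ is empty or equals $\Sigma^*$.

Networks of the form (1) are piecewise affine. So are networks of rectified linear units, where a unit is active when its output is positive, and discrete-time integrate-and-fire networks with linear leak and affine reset. In each case, fixing the earlier active sets makes all potentials affine in $x$. Strict inequalities cause no difficulty, since there are only finitely many blocks.

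### 6.1 Sparse Activity Is Constant on a Large Subcube

A *subcube* of $\{-1,1\}^n$ is obtained by fixing some coordinates, and its *dimension* is the number of the remaining ones. Put

$$K=2^{16}\,e\log^2(2e). \tag{7}$$

**Theorem 2** *Let $\ell_1,\dots,\ell_s$ be real affine functions such that at most $e$ of them are nonnegative at any point of $\{-1,1\}^n$. If $n\ge K^3\log(2s)$, then there is a subcube of dimension at least $n/K$ on which every $[\ell_j\ge0]$ is constant.*

The example of $e$ evenly spaced thresholds on $\sum_i x_i$ shows that the dimension cannot exceed $O(n/e)$ in general. The proof adapts the extremal idea behind the plank theorems of Bang (1951) and Ball (1991). Bang's lemma was combined with random rounding by Yehuda and Yehudayoff (2021) and Klein (2023) to find an edge of the cube that is missed by a small family of hyperplanes. Our family may be very large, so we use a potential to which silent units contribute nothing.

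**Proof:** *Step 1: normalization.* Let $\Delta=\lfloor n/(2e)\rfloor\ge n/(3e)$. As long as some remaining function can be made nonnegative on the whole current subcube by fixing at most $\Delta$ further coordinates, fix them and discard that function. This happens at most $e$ times, since all discarded functions are nonnegative simultaneously. We are left with a cube of dimension $m\ge n/2$. Discard also the functions that are negative on all of it.

Consider a remaining function $\ell_j$, with coefficients $w_{j1},\dots,w_{jm}$. Let $\mu_j$ be the sum of the numbers $|w_{ji}|$ after the $\Delta$ largest have been deleted. If we fix those $\Delta$ coordinates so as to maximize $\ell_j$, its minimum on the resulting subcube is $\max\ell_j-2\mu_j$. This minimum is negative, while $\max\ell_j\ge0$. Hence $\mu_j>0$, and we rescale $\ell_j$ so that $\mu_j=1$. Now

$$\ell_j<2\ \text{ on }[-1,1]^m,\qquad \sum_{i\in J}|w_{ji}|\ge1\ \text{ whenever }|J|\ge m-\Delta. \tag{8}$$

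The function $G=\sum_j\max(\ell_j,0)$, summed over the remaining $j$, is convex and is at most $2e$ at the vertices. Therefore $0\le G\le2e$ on $[-1,1]^m$.

*Step 2: an extremal point.* Put $p=\ln(128e)$, so that $4\le p\le5\log(2e)$. Let $\psi(t)=(e/m)\cosh(pt)$, and let $x$ maximize

$$\Phi(x)=G(x)-\sum_{i=1}^m\psi(x_i)$$

over $[-1,1]^m$. From $\Phi(x)\ge\Phi(0)\ge-e$ we get

$$\sum_i\psi(x_i)\le3e. \tag{9}$$

Let $I=\{i\mid |x_i|>1-1/p\}$. For $i\in I$ we have $\cosh(px_i)\ge\frac12\exp(p-1)\ge18e$. Thus inequality (9) gives $|I|\le m/(6e)\le\Delta/2$.

Let $F=\{i\mid |x_i|<1\}$, and let $P$ be the face of $[-1,1]^m$ whose points agree with $x$ outside $F$. Put $\varepsilon_j=1$ if $\ell_j(x)\ge0$, and $\varepsilon_j=-1$ otherwise. Then

$$\Phi(z)=\Phi_0(z)+\sum_j\max(-\varepsilon_j\ell_j(z),0),\qquad\text{where }\ \Phi_0(z)=\sum_{j:\,\varepsilon_j=1}\ell_j(z)-\sum_i\psi(z_i).$$

Since $\Phi_0\le\Phi$ with equality at $x$, the smooth function $\Phi_0$ is also maximized at $x$. Its partial derivatives in the coordinates of $F$ therefore vanish there. For $x+h\in P$ and every $j$, the inequality $\Phi(x+h)\le\Phi_0(x)$ now yields

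$$-\varepsilon_j\ell_j(x+h)\le\sum_i\big(\psi(x_i+h_i)-\psi(x_i)-\psi'(x_i)h_i\big). \tag{10}$$

Suppose that $h=u+v$ with $\|u\|_\infty\le\delta\le1/(2p)$. We estimate each term on the right by Taylor's formula, using $\psi''=p^2\psi$.

- If $|v_i|\le\delta$, then $|h_i|\le2\delta\le1/p$, and $\psi''\le3p^2\psi(x_i)$ between $x_i$ and $x_i+h_i$. The term is at most $6p^2\delta^2\psi(x_i)$.
- If $|v_i|>\delta$, then $|h_i|\le2|v_i|$. As $\psi''\le128e^2p^2/m$ on $[-1,1]$, the term is at most $256e^2p^2v_i^2/m$.

Together with inequalities (9) and (10), this gives

$$-\varepsilon_j\ell_j(x+u+v)\le18ep^2\delta^2+\frac{256e^2p^2}{m}\,\|v\|_2^2. \tag{11}$$

*Step 3: no sign changes near $x$.* Define

$$\rho=\frac1{288ep^2},\qquad R^2=\frac{\rho m}{512e^2p^2}.$$

We claim that, for every $j$,

$$\varepsilon_j\ell_j(z)>0\quad\text{whenever }z=x+u+v\in P,\ \ \|u\|_\infty\le2\rho,\ \ \|v\|_2\le R. \tag{12}$$

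Suppose instead that $\varepsilon_j\ell_j(z)\le0$. At most $4p^2R^2\le\Delta/2$ coordinates have $|v_i|>1/(2p)$. Hence the set $J=\{i\notin I\mid |v_i|\le1/(2p)\}$ has at least $m-\Delta$ elements. Since $4\rho\le1/(2p)$, each $i\in J$ satisfies $|z_i|\le1-2\rho$.

Move every coordinate in $J$ by $2\rho$ in a direction that does not increase $\varepsilon_j\ell_j$. The new point $z'$ lies in $P$, and $\varepsilon_j\ell_j(z')\le-2\rho$ by condition (8). On the other hand, inequality (11) with $\delta=4\rho$ gives

$$-\varepsilon_j\ell_j(z')\le288ep^2\rho^2+\rho/2=3\rho/2.$$

This contradiction proves claim (12).

*Step 4: rounding.* Fix each coordinate outside $F$ to $x_i$. Independently for each $i\in F$, leave the coordinate free with probability $\rho$, and otherwise fix it to a random sign with mean $x_i$.

For a given $j$, let $z$ be the vertex of this random subcube that minimizes $\varepsilon_j\ell_j$, with free coordinates of zero weight set to $1$. Its coordinates are independent, and its mean is $\bar z=x+u$ with $\|u\|_\infty\le2\rho$. By claim (12), the compact convex set $Z_j=\{z'\in P\mid\varepsilon_j\ell_j(z')\le0\}$ has no point within distance $R$ of $\bar z$. If $Z_j$ is nonempty, the unit vector $a$ pointing from $\bar z$ to its nearest point satisfies $\langle a,z'-\bar z\rangle\ge R$ for all $z'\in Z_j$. Hoeffding's inequality for independent variables in $[-1,1]$ gives

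$$\Pr[z\in Z_j]\le\Pr[\langle a,z-\bar z\rangle\ge R]\le\exp(-R^2/2).$$

We have $K\ge2304ep^2=8/\rho$, and hence $R^2\ge n/(128e^2p^2K)\ge4n/K^3\ge4\log(2s)$. By the union bound, with probability at least $3/4$ every $\varepsilon_j\ell_j$ is positive on the whole subcube.

Finally, $|F|\ge m-|I|\ge n/4$. The dimension is thus binomial with mean at least $\rho n/4\ge2n/K\ge8$. By Chebyshev's inequality, it is at least $n/K$ with probability at least $1/2$. Some outcome has both properties. $\square$

### 6.2 Counting Obeys the Root Law

**Theorem 3** *Let $L$ be regular and not aperiodic. Every piecewise affine network for $L$ with width $n$, size $s$, period $\tau$, and energy $e$ satisfies $K^{\tau+2}\log(2s)=\Omega(n)$, where $K$ is given by equation (7).*

**Proof:** Choose a word $u$ such that $\eta(u)$ generates a cyclic group of order $r\ge2$. Some context $(v,v')$ distinguishes $u^r$ from $u^{r+1}$. Membership of $vu^{r+k}v'$ in $L$ is therefore a nonconstant function of $k$ modulo $r$.

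Form a block from $vu^r$, followed by $N=\Omega(n)$ fields of $|u|$ slots each, followed by $v'$ and empty slots. For $z\in\{-1,1\}^N$, let field $i$ contain $u$ if $z_i=1$ and be empty otherwise. All input units are affine functions of $z$.

Suppose that $N\ge rK^{\tau+2}\log(2s)$. We show by induction on $t\le\tau$ that $S_1,\dots,S_t$ are constant on a subcube of dimension at least $N/K^t$. For $t<\tau$ this dimension is at least $K^3\log(2s)$. On the subcube, $S_{t+1}$ is given by equation (6) with fixed affine functions, at most $e$ of which are nonnegative at any vertex. Theorem 2 supplies the next subcube.

The entire history is thus constant on a subcube of dimension at least $r$. But the number of filled fields takes every residue modulo $r$ on this subcube, so acceptance is not constant there. This contradiction proves the theorem. $\square$

For $s\le n^\kappa$, taking the $(\tau+2)$th root gives the lower bound in part 2 of theorem 1.

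### 6.3 Unstable Languages Obey the Reciprocal Law

For a complex $2^N\times2^N$ matrix $A$, let $\gamma(A)$ be the infimum of $\max_a\|u_a\|_2\cdot\max_b\|v_b\|_2$ over all factorizations $A(a,b)=\sum_k u_a(k)v_b(k)$. This is the factorization norm $\gamma_2$ (see Linial & Shraibman, 2009). It satisfies

$$\gamma(A+B)\le\gamma(A)+\gamma(B),\qquad\gamma(A\circ B)\le\gamma(A)\gamma(B),\qquad\|A\|_{\rm tr}\le2^N\gamma(A), \tag{13}$$

where $\circ$ is the entrywise product and $\|A\|_{\rm tr}$ is the sum of the singular values. These standard facts follow from direct sums, from tensor products, and from $\|UV\|_{\rm tr}\le\|U\|_F\|V\|_F$, respectively.

The next lemma uses the inclusion-exclusion argument of Uchizawa and Abe (2023), with $\gamma$ in place of rank.

**Lemma 4** *Let a piecewise affine network of size $s$, period $\tau$, and energy $e$ receive blocks that depend affinely on $(a,b)\in\{0,1\}^N\times\{0,1\}^N$. Its acceptance matrix $A$ satisfies*

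$$\gamma(A)\le\Gamma:=\big((s+1)^2(N+2)\big)^{e\tau}.$$

**Proof:** Every affine test has the form $[\alpha(a)\ge\beta(b)]$. Replacing the values of $\alpha$ and $\beta$ by their ranks, we may assume that they are integers of $N+1$ bits. The test is then a sum of $N+2$ indicators. One states that the two integers are equal. Each of the others states that they agree above a given bit, at which $\alpha$ has $1$ and $\beta$ has $0$. Each indicator factors through vectors that are standard basis vectors or zero. Hence every test has norm at most $N+2$, whatever its weights.

Fix an occurring history $(S_1,\dots,S_\tau)$, and let $H_{t,j}$ be the matrices of the tests in equation (6) along it. Define

$$P_t=\sum_{T\supseteq S_t,\ |T|\le e}(-1)^{|T\setminus S_t|}\prod_{j\in T}H_{t,j},$$

with entrywise products. Suppose that an input follows the history for $t-1$ steps and then activates a set $S'$. Since $|S'|\le e$, its entry of $P_t$ is

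$$\sum_{S_t\subseteq T\subseteq S'}(-1)^{|T\setminus S_t|}=[S'=S_t].$$

Thus $P_1\circ\dots\circ P_\tau$ is the indicator of the history, because the factor at the first deviation vanishes.

There are at most $(s+1)^e$ sets of size at most $e$. Hence $\gamma(P_t)\le((s+1)(N+2))^e$, and there are at most $(s+1)^{e\tau}$ histories. Summing over the accepting ones proves the lemma. $\square$

**Theorem 4** *Let $L$ be regular and not stable. Every piecewise affine network for $L$ with width $n$, size $s$, period $\tau$, and energy $e$ satisfies $e\tau\log(sn)=\Omega(n)$.*

**Proof:** The reduction is in the style of Tesson and Thérien (2005). There are an idempotent $f=\eta(y)$, words $u,v\in W_f$, and a shuffle $w$ of $u$ and $v$ such that $g=f\eta(w)f\ne f$.

Write $w$ in $|w|$ slots. For bits $\alpha,\beta$, obtain $w(\alpha,\beta)$ by emptying the slots of $u$ if $\alpha=0$ and the slots of $v$ if $\beta=0$. For $a,b\in\{0,1\}^N$, the sequence

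$$y\,w(a_1,b_1)\,y\,w(a_2,b_2)\,y\cdots y\,w(a_N,b_N)\,y \tag{14}$$

depends affinely on $(a,b)$. Its value is $g^k$, where $k=\sum_ia_ib_i$ and $g^0$ stands for $f$.

If no positive power of $g$ equals $f$, put $\zeta=0$, with $0^0=1$. Otherwise $g$ generates a cyclic group of some order $r\ge2$, and we let $\zeta$ be a primitive $r$th root of unity. In both cases $g^k$ determines $\zeta^k$. The matrix $Z(a,b)=\zeta^k$ is the $N$th tensor power of

$$Z_1=\begin{pmatrix}1&1\\1&\zeta\end{pmatrix},\qquad\|Z_1\|_{\rm tr}^2=\|Z_1\|_F^2+2|\det Z_1|=3+|\zeta|^2+2|\zeta-1|>4.$$

By inequalities (13), $\gamma(Z)\ge(\|Z_1\|_{\rm tr}/2)^N=2^{\Omega(N)}$.

Fix $c_0$ contexts that together distinguish all elements of $M$. Choose $N=\Omega(n)$ so that the sequence (14) fits into a block within each of them, and let $A_1,\dots,A_{c_0}$ be the resulting acceptance matrices. Their entries at $(a,b)$ determine $g^k$, and hence $Z(a,b)$. Thus $Z$ is a linear combination, with coefficients of modulus at most $1$, of the $2^{c_0}$ entrywise products that choose either $A_i$ or its complement for each $i$. Lemma 4 gives $\gamma(Z)\le(1+2\Gamma)^{c_0}$. Comparing the logarithms of the two bounds on $\gamma(Z)$ proves the theorem. $\square$

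For $s\le n^\kappa$, theorem 4 and $e\ge1$ give the lower bound in part 3. The proof of theorem 1 is now complete. $\square$

**Corollary 1** *Let $L$ be a regular language, read under the protocol of section 2.*

1. *Among networks of size at most $n^\kappa$, with $\kappa$ as in theorem 1, the least value of $e\tau$ is $\Theta(1)$, $\Theta(\log n)$, or $\Theta(n/\log n)$ in the three respective cases.*

2. *If $L$ has piecewise affine networks with $e\tau\log(sn)=o(n)$, then it has threshold networks of polynomial size, constant energy, and period $O(\log n)$.*

3. *If $L$ has piecewise affine networks with $\tau\log(2e)=o(\log n)$ and $\log s\le n^{1-\delta}$ for a constant $\delta>0$, then it has threshold networks of polynomial size, energy at most two, and constant period.*

**Proof:**

1. The first case is immediate. In the second, $\log K=O(\log(2e))$, so theorem 3 gives $\tau\log(2e)=\Omega(\log n)$. The period $\tau=c+\lceil\log(n+1)\rceil$ attains this with constant energy. In the third, use theorem 4 and take $\tau=\lceil n/\log n\rceil$ in section 5.3.

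2. By theorem 4, $L$ is stable. Apply section 5.2 with $b=2$.

3. Both $e\tau$ and $K^{\tau+2}$ are $n^{o(1)}$. By theorems 4 and 3, $L$ is stable and aperiodic. $\square$

The constructions of section 5 use integer weights. For an integer $\xi$ we have $[\xi\ge0]=\max(\xi+1,0)-\max(\xi,0)$, so they transfer to rectified linear networks at twice the size and energy. The same trichotomy therefore holds for those networks, although a single active unit may then carry arbitrarily many bits.

## 7 Conclusions

For polynomial-size networks that read a spike train in parallel, every regular language follows one of three time-energy laws, and a finite test on its syntactic monoid selects the law. Locating letters has constant cost. Counting them requires energy close to the $\tau$th root of the width. Detecting an interaction between two interleaved inputs, each invisible alone, requires a nearly linear product of time and energy. Neither large weights nor piecewise affine analog states move a language into a cheaper class.

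Several questions remain. The lower bounds use empty slots, and the classes change without them. For example, $(ab)^*$ is unstable but has constant cost on completely filled blocks. In the second class, we have located the exponent only up to an additive constant in the period. In the third, the matching construction needs a period of order $\log n/\log\log n$. Reducing this to a constant for all regular languages would imply the nonuniform equality $\mathrm{TC}^0=\mathrm{NC}^1$ (Barrington, 1989). Finally, our results concern a fixed automaton and worst-case energy. They do not address the gap in Šíma (2014) for growing automata with serial input, or the classification of languages by average energy.

## References

Aaronson, S., Grier, D., & Schaeffer, L. (2019). A quantum query complexity trichotomy for regular languages. In *Proceedings of FOCS 2019*. arXiv:1812.04219.

Awasthi, P., Dikkala, N., Kamath, P., & Meka, R. (2024). Learning neural networks with sparse activations. In *Proceedings of COLT 2024*. arXiv:2406.17989.

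Ball, K. (1991). The plank problem for symmetric bodies. *Inventiones Mathematicae*, *104*, 535–543.

Bang, T. (1951). A solution of the "plank problem". *Proceedings of the American Mathematical Society*, *2*, 990–993.

Barrington, D.A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, *38*(1), 150–164.

Göller, S., & Manuel, A. (2026). A circuit complexity trichotomy for regular languages. arXiv:2611.03615.

Impagliazzo, R., Paturi, R., & Saks, M.E. (1997). Size-depth tradeoffs for threshold circuits. *SIAM Journal on Computing*, *26*(3), 693–707.

Klein, O. (2023). Slicing all edges of an $n$-cube requires $n^{2/3}$ hyperplanes. In *Proceedings of FOCS 2023*.

Lennie, P. (2003). The cost of cortical computation. *Current Biology*, *13*(6), 493–497.

Linial, N., & Shraibman, A. (2009). Lower bounds in communication complexity based on factorization norms. *Random Structures and Algorithms*, *34*(3), 368–394.

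Schützenberger, M.P. (1976). Sur le produit de concaténation non ambigu. *Semigroup Forum*, *13*, 47–75.

Šíma, J. (2014). Energy complexity of recurrent neural networks. *Neural Computation*, *26*(5), 953–973.

Siu, K.-Y., Roychowdhury, V.P., & Kailath, T. (1994). Rational approximation techniques for analysis of neural networks. *IEEE Transactions on Information Theory*, *40*(2), 455–466.

Tesson, P., & Thérien, D. (2005). Complete classifications for the communication complexity of regular languages. *Theory of Computing Systems*, *38*(2), 135–159.

Thérien, D., & Wilke, T. (1998). Over words, two variables are as powerful as one quantifier alternation. In *Proceedings of STOC 1998* (pp. 234–240).

Uchizawa, K. (2020). Size, depth and energy of threshold circuits computing parity function. In *Proceedings of ISAAC 2020*.

Uchizawa, K., & Abe, H. (2023). Exponential lower bounds for threshold circuits of sub-linear depth and energy. In *Proceedings of MFCS 2023*. arXiv:2107.00223.

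Uchizawa, K., Douglas, R., & Maass, W. (2006). On the computational power of threshold circuits with sparse activity. *Neural Computation*, *18*(12), 2994–3008.

Uchizawa, K., & Takimoto, E. (2008). Exponential lower bounds on the size of constant-depth threshold circuits with small energy complexity. *Theoretical Computer Science*, *407*(1–3), 474–487.

Yehuda, G., & Yehudayoff, A. (2021). Slicing the hypercube is not easy. arXiv:2102.05536.
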